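\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\pa}{\mathrm{pa}}

\title{A Short Proof that Stacked Reticulations Can Be Contracted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of Sullivant's theorem that, in the displayed tree model, a hidden non-root vertex with one child can be merged with that child without changing the family of distributions. Once the reticulation probabilities are absorbed into the transition matrices, both inclusions follow from a single identity between cones. The proof also shows that the convexity hypothesis can be dropped when the two vertices have no common parent.
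\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic network records an evolutionary history in which lineages can merge as well as split. In the \emph{displayed tree model}, each site of a sequence is inherited from one randomly chosen parent, and mutates along the way according to a transition matrix. A basic question is which features of the network can be recovered from the resulting distribution.

Sullivant \cite[Theorem 5.1]{Sullivant} showed that a stacked reticulation, in which one reticulation is the only child of another, cannot be recovered. If the set of allowed transition matrices is multiplicatively closed, convex, and splittable, then contracting the edge between the two vertices leaves the model unchanged. The purpose of this note is to give a simpler proof of that theorem.

\begin{ex}\label{ex:three}
Three lineages $u,v,w$ can be merged two at a time, in any order, or all at once, as in Figure \ref{fig:three}. If $b$ is hidden, then the theorem says that these choices give the same model, whatever the rest of the network may be.
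\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,
  every node/.style={circle,draw,inner sep=1pt,minimum size=5mm}]
\foreach \i/\s in {1/0,2/4,3/8}{
  \node (u\i) at (\s,2) {$u$};
  \node (v\i) at (\s+1,2) {$v$};
  \node (w\i) at (\s+2,2) {$w$};
  \node (c\i) at (\s+1,0) {$c$};}
\node (b1) at (0.5,1) {$b$};
\node (b3) at (9.5,1) {$b$};
\foreach \p/\q in {u1/b1,v1/b1,b1/c1,w1/c1,u2/c2,v2/c2,w2/c2,
  v3/b3,w3/b3,b3/c3,u3/c3}{\draw[->] (\p) -- (\q);}
\end{tikzpicture}
\caption{Contracting $b\to c$ on either side gives the middle graph.}
\label{fig:three}
\end{figure}

The only earlier proof at this generality that we know of is the original one. It first develops a replacement theorem for local modifications of graphical models. It then sorts the parents of the two vertices into three classes, constructs a map between the parameters in each direction, and checks the formulas class by class. We work instead with whole sets of unnormalized conditional distributions. Convexity says that a parent listed twice may be listed once, and the other two hypotheses say that an extra mutation step changes nothing. The theorem is the combination of these two statements. Neither the replacement theorem nor the three classes nor the parameter maps are needed, and the same argument covers two contraction results that have separate proofs in \cite{Sullivant}.

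The ingredients have precedents. Pardi and Scornavacca \cite{PS} removed vertices of outdegree one to obtain canonical forms of networks with branch lengths. For group-based models, parallel edges are merged by a convex combination in \cite{GIJ}, and the edge below a reticulation is contracted in \cite{GKM}. Absorbing mixing weights into edge parameters is a familiar device in the study of network varieties \cite{CHM,GKM}; here it is applied to the probability distributions themselves, with no closure taken. The conditional distributions in the model are Pfeffer's separable distributions \cite{Pfeffer}, and the matrix notation we use for them appears in \cite{Asa}. Passing from a convex set to its cone is standard \cite{Rock}.

Section \ref{sec:model} defines the model and the hypotheses. Section \ref{sec:cones} translates the hypotheses into identities between cones. Section \ref{sec:stacked} proves the theorem and applies it to $2$-blobs. No result from the literature is used in the proofs.

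\section{The displayed tree model}\label{sec:model}

This section recalls the definitions from \cite{Sullivant}. Let $G$ be a finite simple directed acyclic graph (DAG) on the vertex set $V$, and write $\pa(j)$ for the set of parents of $j$. A \emph{root} is a vertex with no parent. Every vertex carries a random variable with values in a finite set $\Sigma$.

A nonnegative matrix is \emph{stochastic} if each of its rows sums to one. Fix a nonempty set $TM$ of stochastic $\Sigma\times\Sigma$ matrices and a set $RD$ of root distributions. Put $\Lambda=(0,\infty)$ if reticulation probabilities are required to be positive, and $\Lambda=[0,\infty)$ otherwise. Everything below holds for both choices.

A joint distribution in the displayed tree model is a product
\begin{equation}\label{eq:joint}
p(x)=\prod_{j\in V}p_j(x_j\mid x_{\pa(j)}),\qquad x\in\Sigma^V.
\end{equation}
The factor at a root belongs to $RD$. The factor at any other vertex has the form
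\begin{equation}\label{eq:factor}
p_j(y\mid x_{\pa(j)})=\sum_{a\in\pa(j)}\pi^j_a\,M^{aj}(x_a,y),
\qquad M^{aj}\in TM,\quad \pi^j_a\in\Lambda,\quad \sum_a\pi^j_a=1.
\end{equation}
Factors at different vertices are chosen independently of one another. Some vertices are declared \emph{hidden}, and the model consists of the distributions obtained by summing \eqref{eq:joint} over their states.

\begin{defn}
The set $TM$ is \emph{multiplicatively closed} if $MN\in TM$ whenever $M,N\in TM$. It is \emph{convex} if it contains all convex combinations of its elements. It is \emph{splittable} if every finite list $M^1,\dots,M^k\in TM$ admits an invertible $N\in TM$ with $M^iN^{-1}\in TM$ for all $i$.
\end{defn}

\begin{ex}\label{ex:jc}
Let $J$ be the $4\times4$ matrix with all entries $1/4$. The Jukes--Cantor matrices with positive branch length are $M_\theta=\theta I+(1-\theta)J$ for $0<\theta<1$. They form a convex set, which is multiplicatively closed because $M_\theta M_\eta=M_{\theta\eta}$. To split $M_{\theta_1},\dots,M_{\theta_k}$, take $N=M_\eta$ with $\max_i\theta_i<\eta<1$.
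\end{ex}

\section{Cones of conditional distributions}\label{sec:cones}

In this section we drop the condition that the weights in \eqref{eq:factor} sum to one. A \emph{table} is a matrix with rows indexed by $\Sigma^V$ and columns indexed by $\Sigma$. For $a\in V$, let $E_a$ be the table whose $(x,y)$ entry is $1$ if $x_a=y$ and $0$ otherwise, so that $(E_aM)(x,y)=M(x_a,y)$. Sums and products of sets of matrices are taken elementwise.

\begin{defn}
Let $K=\{\lambda M:\lambda\in\Lambda,\ M\in TM\}$. For $A\subseteq V$, put
\[
K(A)=\sum_{a\in A}E_aK
=\Big\{\sum_{a\in A}\lambda_aE_aM^a:\lambda_a\in\Lambda,\ M^a\in TM\Big\},
\qquad K(\emptyset)=\{0\}.
\]
\end{defn}

Each row of $\sum_a\lambda_aE_aM^a$ sums to $\sum_a\lambda_a$. Hence, for $A\ne\emptyset$, \emph{the factors allowed at a vertex with parent set $A$ are exactly the stochastic tables in $K(A)$}. Moreover, $K(A)$ consists of the multiples $\lambda F$ of these stochastic tables $F$, with $\lambda\in\Lambda$. Indeed, a nonzero element can be divided by its row sum, and the zero table occurs only if $0\in\Lambda$.

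\begin{prop}\label{prop:cones}
Let $A,B\subseteq V$.
\begin{enumerate}
\item[(a)] If $TM$ is multiplicatively closed and splittable, then $K(A)\cdot TM=K(A)$.
\item[(b)] If $TM$ is convex, or if $A\cap B=\emptyset$, then $K(A)+K(B)=K(A\cup B)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Right multiplication by $N\in TM$ replaces each $M^a$ by $M^aN\in TM$, which gives one inclusion. For the other, choose $N$ splitting the matrices $M^a$, and write
\[
\sum_{a\in A}\lambda_aE_aM^a=\Big(\sum_{a\in A}\lambda_aE_aM^aN^{-1}\Big)N.
\]

(b) The two sides have the same summands, except that $E_aK$ occurs twice on the left when $a\in A\cap B$. So it suffices to see that $K+K=K$ when $TM$ is convex. This holds because $\lambda M+\mu N$ is $\lambda+\mu$ times a convex combination of $M$ and $N$, and because each $W\in K$ equals $\frac12W+\frac12W$.
\end{proof}

\section{Stacked Reticulations}\label{sec:stacked}

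We now prove the contraction theorem. The case of convex $TM$ is \cite[Theorem 5.1]{Sullivant}.

\begin{thm}\label{thm:main}
Let $b$ be a hidden non-root vertex of a DAG $G$, and suppose that $c$ is its only child. Form the simple DAG $G'$ by deleting $b$ and making each parent of $b$ a parent of $c$. Let $TM$ be multiplicatively closed and splittable. If $TM$ is convex, or if $b$ and $c$ have no common parent in $G$, then the displayed tree models on $G$ and $G'$ consist of the same distributions. This holds whether or not the reticulation probabilities are required to be positive.
\end{thm}

\begin{proof}
In $G$, put $A=\pa(b)$ and $B=\pa(c)\setminus\{b\}$. In $G'$, the vertex $c$ has parent set $A\cup B$, and every other vertex has the same parents as in $G$.

The state $x_b$ occurs in only two factors of \eqref{eq:joint}, those at $b$ and $c$. These are
\[
F(x,x_b)\qquad\text{and}\qquad \lambda N(x_b,x_c)+H(x,x_c),
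\]
where $F\in K(A)$ is stochastic, $\lambda\in\Lambda$, $N\in TM$, and $H\in K(B)$. The only further constraint is that the rows of $H$ sum to $1-\lambda$. Since $b\notin A\cup B$, the rows $F(x,\cdot)$ and $H(x,\cdot)$ do not depend on $x_b$. Summing over the state of $b$ therefore replaces the two factors by the single factor
\[
\sum_{y\in\Sigma}F(x,y)\big(\lambda N(y,x_c)+H(x,x_c)\big)=(\lambda FN+H)(x,x_c).
\]
As $FN$ is stochastic, the constraint on $H$ says precisely that $\lambda FN+H$ is stochastic. As $\lambda F$ ranges over $K(A)$, the factors obtained are exactly the stochastic tables in $K(A)\cdot TM+K(B)$. By Proposition \ref{prop:cones},
\[
K(A)\cdot TM+K(B)\;=\;K(A)+K(B)\;=\;K(A\cup B).
\]
They are thus exactly the factors allowed at $c$ in $G'$. The remaining factors range independently over the same sets in both graphs. So the two graphs give the same distributions on $\Sigma^{V\setminus\{b\}}$, and hence the same distributions after any other hidden states are summed out.
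\end{proof}

\begin{rmk}
The vertices $b$ and $c$ have no common parent when $b$ subdivides an edge of a simple DAG, or when $b$ is the only parent of $c$. Thus Theorem \ref{thm:main} also contains \cite[Propositions 4.5 and 4.6]{Sullivant}, which do not assume convexity. It shows as well that Example \ref{ex:three} holds without convexity.
\end{rmk}

\begin{rmk}
The assumption that $b$ has a parent is automatic for a stacked reticulation. It is left implicit in \cite[Theorem 5.1]{Sullivant}, whose proof expands the factor at $b$ as a sum over its parents, and it cannot be omitted. Indeed, let $G$ be the single edge $b\to c$ with $c$ observed, let $RD$ contain all distributions, and take $TM$ from Example \ref{ex:jc}. Then $G$ gives only strictly positive distributions, whereas $G'$ gives all of them. In general, if $b$ is the unique root, then $\pa(c)=\{b\}$, and summing over $x_b$ leaves a root distribution at $c$ that ranges over $RD\cdot TM$. So the conclusion extends to this case whenever $RD\cdot TM=RD$.
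\end{rmk}

As in \cite{Sullivant}, repeated contraction removes larger pieces of a network.

\begin{cor}\label{cor:set}
Let $TM$ be multiplicatively closed, convex, and splittable. Let $S$ be a set of hidden vertices, each having a parent and a child, and suppose that all their children lie in $S\cup\{c\}$ for some $c\notin S$. Then the model is unchanged if we delete $S$ and make each outside parent of a vertex of $S$ a parent of $c$.
\end{cor}

\begin{proof}
If $S\ne\emptyset$, its last vertex $b$ in a topological order has $c$ as its only child. Contract $b\to c$ by Theorem \ref{thm:main}. The set $S\setminus\{b\}$ satisfies the hypotheses in the new graph, so induction on $\#S$ completes the proof.
\end{proof}

\begin{ex}
Let $S$ be the vertex set of a hidden non-root $2$-blob. It is attached to the rest of the network by one edge from a vertex $a$ to its unique source and one edge from its unique sink to a vertex $c$. Corollary \ref{cor:set} replaces the blob by the edge $a\to c$, which recovers \cite[Proposition 5.4]{Sullivant}.
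\end{ex}

\end{document}
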